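# One Coordinate at a Time: An Elementary Proof of the Finite-Sample Wasserstein Bound for RAPTOR-GEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RAPTOR-GEN framework of Xu and Xie (2025) replaces a Bayesian posterior by a Gaussian centered at its mode. Its main theorem bounds the standardized 1-Wasserstein error by $\frac12M_1M_2\,d^{9/2}\lambda_{\max}^{3/2}$, where $d$ is the number of parameters, and is proved with the multivariate Stein method. We give a self-contained proof with two ingredients: (i) a one-dimensional inequality, obtained by exchanging the two variables of a double integral; and (ii) replacement of the posterior coordinates by Gaussian ones, one at a time. No Stein equation, semigroup, diffusion, integration by parts, or approximation argument is needed. The proof keeps the constant $\frac12M_1M_2$, gives $d^3$ in place of $d^{9/2}$, and does not use the exponential family hypothesis.

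**Key words:** Bayesian learning, Laplace approximation, Wasserstein distance, Bernstein–von Mises theorem, Lindeberg replacement

## 1. Introduction

Mechanistic models of biomanufacturing processes are usually calibrated on a few noisy runs, so an approximation to their posterior needs a guarantee that holds for a fixed dataset. Xu and Xie (2025) apply the linear noise approximation (LNA) to the Langevin diffusion (LD) that targets the posterior. The result, called LD-LNA, is the Gaussian whose mean is the posterior mode and whose covariance is the inverse of the negative log-posterior Hessian there. Their central guarantee (their Theorem 4) states that the standardized posterior $\tilde\theta$ and a standard Gaussian vector $Z$ in $\mathbb R^d$ satisfy
$$
d_{\mathcal W_1}(\tilde\theta,Z)\le \tfrac12M_1M_2\,d^{9/2}\lambda_{\max}^{3/2}. \tag{1}
$$
Here $M_1$ bounds the third derivatives of the log-posterior, $M_2$ bounds the second moments of $\tilde\theta$, and $\lambda_{\max}$ is the largest eigenvalue of the LD-LNA covariance.

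Taylor's formula shows that the score of $\tilde\theta$, meaning the gradient of its log-density, is close to the Gaussian score. The difficulty lies in converting closeness of scores into closeness of distributions. Xu and Xie do this with three imported results: a smoothing lemma for Lipschitz test functions, the solution of a second-order partial differential equation together with a gradient bound, and an integration-by-parts identity for that solution.

*We show that this conversion can be carried out on the real line, where it follows from the identity $\phi'(x)=-x\phi(x)$ for the Gaussian density.* The paper contributes the following.

- We prove (1) in full, using only elementary calculus and the Fubini–Tonelli theorem. No result from the literature enters the proof.
- The same argument gives the factor $d^3$, applies to any likelihood, and allows test functions that are only 1-Lipschitz in each coordinate separately.

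Section 2 discusses earlier arguments and the origin of our ingredients. Section 3 fixes the setting, Section 4 states the results, and Section 5 concludes. Complete proofs are in Section EC.2 of the Supplemental Material.

## 2. Literature Review

**Gaussian Approximation of Posteriors.** The proof of Xu and Xie (2025) adapts the comparison of Stein operators that Fischer et al. (2022) developed for exponential families. Earlier, Huggins et al. (2018, Proposition 6.2) bounded the Wasserstein error of the Laplace approximation under third-derivative and moment conditions. These works first bound the distance by a difference of scores and then expand the score at the mode. We keep that plan and simplify its first step.

**Score Bounds on the Wasserstein Distance.** For a random vector $X$ with a sufficiently regular density $q$, it is known that
$$
d_{\mathcal W_1}(X,Z)\le \mathbb E\,\|\nabla\log q(X)+X\|. \tag{2}
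$$
Inequality (2) offers the shortest existing route to (1) that we know of, but its proofs require multivariate analysis. Huggins et al. (2018, Theorem 5.2) build on Huggins and Zou (2017), who use Stein's method for diffusion generators. Bogachev et al. (2018, Proposition 2.4) use the Ornstein–Uhlenbeck semigroup, its commutation with the gradient, its convergence to equilibrium, and approximation of both vector fields and test functions. Carlen et al. (2013, Theorem 1.1) obtain a covariance form of (2) by solving a Poisson equation and passing to a limit in $L^p$ estimates.

We do not use (2). The bound (1) leaves room to replace the Euclidean norm on the right of (2) by the 1-norm, and that version reduces to dimension one.

**Covariance Inequalities and Coordinate Replacement.** Our ingredients are classical. Lemma 1 is the Gaussian case of the asymmetric Brascamp–Lieb inequality of Menz and Otto (2013). It is closely tied to the covariance formula of Hoeffding (1940) and to the univariate Stein bounds of Ley et al. (2017).

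The argument closest to ours is in Carlen et al. (2013, Section 3). They start from the same symmetrized double integral, but work directly in $\mathbb R^d$. This gives the sharp constant for $d=1$ and an exponentially large constant in general, which is not enough for (1). We avoid that loss by symmetrizing one coordinate at a time, using the replacement scheme of Lindeberg (1922). Bonnefont et al. (2023) use related coordinatewise decompositions for covariance inequalities between convex and log-concave functions. What we contribute is the resulting proof of (1).

## 3. Problem Statement

Fix the dataset. Let $p$ be the posterior density on $\mathbb R^d$, let $\Theta=\{p>0\}$ be its support, and put $\ell=\log p$ on $\Theta$. As in Xu and Xie (2025), the mode $\bar\theta^*$ is an interior point of $\Theta$ with $\nabla\ell(\bar\theta^*)=0$, and $A=-\nabla^2\ell(\bar\theta^*)$ is positive definite. Let $\lambda_{\max}$ be the largest eigenvalue of $A^{-1}$. The standardized posterior is
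$$
\tilde\theta=A^{1/2}(\theta-\bar\theta^*),\qquad \theta\sim p.
$$
Xu and Xie write $N_\theta$ for $d$ and $\tilde\theta(\infty)$ for $\tilde\theta$.

**Definition 1 (1-Wasserstein Distance).** For integrable random vectors $X$ and $Y$, $d_{\mathcal W_1}(X,Y)$ is the supremum of $|\mathbb Eh(X)-\mathbb Eh(Y)|$ over all $h:\mathbb R^d\to\mathbb R$ that are 1-Lipschitz for the Euclidean norm.

We work with the larger class $\mathcal H$ of functions that are 1-Lipschitz in each coordinate, that is, $|h(w)-h(w')|\le\|w-w'\|_1$ for all $w,w'$.

**Assumption 1.** The posterior has the following properties.

- (a) $p(\theta)\to0$ as $\theta$ tends to a boundary point of $\Theta$.
- (b) The partial derivatives of $\ell$ up to order three exist in the interior of $\Theta$.
- (c) (Derivative Bound). $|\partial_j\partial_l\partial_n\ell|\le M_1$ there, for all $j,l,n$.
- (d) (Moment Bound). $\mathbb E|\tilde\theta_l\tilde\theta_n|\le M_2$ for all $l,n$.

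Assumption 3 of Xu and Xie implies Assumption 1. Parts (a), (c), and (d) are theirs. Their part (b) requires third-order partial derivatives of the terms in an exponential family representation of the posterior. Since $\ell$ is a finite linear combination of those terms plus a constant, our (b) follows.

## 4. Finite-Sample Analysis of LD-LNA

### 4.1. Comparison with a Gaussian

Lemma 1 compares a function on the line with the standard Gaussian density $\phi$. The function need not integrate to one, so the lemma applies directly to sections of a multivariate density. Its proof is in EC.2.1.

**Lemma 1.** *Let $g:\mathbb R\to[0,\infty)$ be continuously differentiable with $\int(1+|x|)g(x)\,dx<\infty$, and let $u:\mathbb R\to\mathbb R$ be 1-Lipschitz. Then*
$$
\left|\iint\big(u(x)-u(y)\big)\,g(x)\phi(y)\,dx\,dy\right|\le\int|g'(s)+s\,g(s)|\,ds. \tag{3}
$$

Applying Lemma 1 once for each coordinate gives Proposition 1, proved in EC.2.2. The coordinates of $X$ may be dependent.

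**Proposition 1.** *Let $X$ have a positive, continuously differentiable density $q$ on $\mathbb R^d$, with $\mathbb E\|X\|<\infty$. Then every $h\in\mathcal H$ satisfies*
$$
|\mathbb Eh(X)-\mathbb Eh(Z)|\le\mathbb E\,\|\nabla\log q(X)+X\|_1. \tag{4}
$$

The constant in (4) cannot be reduced in any dimension. For $X\sim\mathcal N(\mu,I)$ and $h(w)=\sum_j\operatorname{sign}(\mu_j)w_j$, both sides equal $\|\mu\|_1$.

### 4.2. Bound for the Standardized Posterior

A Taylor expansion of the right side of (4) yields the main result, proved in EC.2.3.

**Theorem 1.** *Under Assumption 1,*
$$
d_{\mathcal W_1}(\tilde\theta,Z)\le\sup_{h\in\mathcal H}|\mathbb Eh(\tilde\theta)-\mathbb Eh(Z)|\le\tfrac12M_1M_2\,d^{3}\lambda_{\max}^{3/2}.
$$
*In particular, (1) holds.*

**Remark 1.** The smaller power of $d$ is a by-product and is not special to our method. Combining the known inequality (2) with the Taylor estimate (EC.1) below gives $d^{5/2}$ for Euclidean test functions, and hence also $d^3$ for the class $\mathcal H$.

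**Remark 2.** The constants $M_1$ and $M_2$ depend on the dataset. With $n$ observations, typically $M_1=\mathcal O(n)$, $M_2=\mathcal O(1)$, and $\lambda_{\max}=\mathcal O(n^{-1})$. Theorem 1 then gives the rate $n^{-1/2}$, in agreement with Fischer et al. (2022). The rate $n^{-3/2}$ in Corollary 2 of Xu and Xie (2025) is what the bound gives when $M_1$ also stays bounded. We do not claim that rate otherwise.

## 5. Concluding Remarks

The finite-sample guarantee for LD-LNA reduces to a one-dimensional calculation. After standardization the approximating Gaussian has independent coordinates, so it can be substituted for the posterior one coordinate at a time. Each substitution costs at most the expected absolute error in one component of the score. The test function is never differentiated and the proof never integrates by parts, so neither a smoothing step nor a check of boundary terms at infinity is required.

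---

# Supplemental Material

## EC.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We also write $\|x\|_1=\sum_j|x_j|$ and $\|x\|_\infty=\max_j|x_j|$, so that $\|x\|_1\le\sqrt d\,\|x\|\le d\,\|x\|_\infty$. The standard Gaussian density and distribution function on $\mathbb R$ are $\phi$ and $\Phi$.

## EC.2. Proofs of the Results in Section 4

### EC.2.1. Proof of Lemma 1

*Proof.* The double integral in (3) converges absolutely, because $|u(x)-u(y)|\le|x|+|y|$. Put $f=g/\phi$. Exchanging $x$ and $y$ on the half-plane $\{x<y\}$ turns that integral into
$$
\iint_{y<x}\big(u(x)-u(y)\big)\big(f(x)-f(y)\big)\,\phi(x)\phi(y)\,dx\,dy.
$$
For $y<x$ we have $|u(x)-u(y)|\le x-y$ and $|f(x)-f(y)|\le\int_y^x|f'(s)|\,ds$. By Tonelli's theorem, the left side of (3) is therefore at most
$$
\int|f'(s)|\left[\iint_{y<s<x}(x-y)\,\phi(x)\phi(y)\,dx\,dy\right]ds.
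$$
Since $\int_s^\infty x\phi(x)\,dx=\phi(s)=-\int_{-\infty}^s y\phi(y)\,dy$, the bracket equals
$$
\phi(s)\Phi(s)+\phi(s)\big(1-\Phi(s)\big)=\phi(s).
$$
Finally, $f'(s)\phi(s)=g'(s)+s\,g(s)$. $\square$

### EC.2.2. Proof of Proposition 1

*Proof.* Take $Z$ independent of $X$ and set $V_j=(X_1,\dots,X_j,Z_{j+1},\dots,Z_d)$, so that $V_0=Z$ and $V_d=X$. Each $h(V_j)$ is integrable, since $h$ has at most linear growth.

Write $\mathbb E[h(V_j)-h(V_{j-1})]$ as an integral against the joint density $q(w)\prod_i\phi(z_i)$. Hold $w_i$ and $z_i$ fixed for all $i\ne j$. Apart from the factor $\prod_{i\neq j}\phi(z_i)$, the integral over $(w_j,z_j)$ is the double integral in (3), with
$$
g(x)=q(w_1,\dots,w_{j-1},x,w_{j+1},\dots,w_d),\qquad u(x)=h(w_1,\dots,w_{j-1},x,z_{j+1},\dots,z_d).
$$
Because $\mathbb E|X_j|<\infty$, we have $\int(1+|x|)g(x)\,dx<\infty$ for almost every choice of the fixed variables. Apply Lemma 1 and integrate over those variables to obtain
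$$
\big|\mathbb E[h(V_j)-h(V_{j-1})]\big|\le\int_{\mathbb R^d}|\partial_jq(w)+w_jq(w)|\,dw=\mathbb E\,|\partial_j\log q(X)+X_j|.
$$
Summing over $j=1,\dots,d$ gives (4). $\square$

### EC.2.3. Proof of Theorem 1

*Proof.* We first expand the score. By Assumption 1(b,c) and the mean value theorem in each coordinate, every $\partial_j\partial_l\ell$ is $M_1$-Lipschitz for $\|\cdot\|_1$ on each box in the interior of $\Theta$, and hence along each segment there. In particular, $\ell$ is $C^2$. Put $R(x)=\nabla\ell(\bar\theta^*+x)+Ax$. Whenever the segment from $\bar\theta^*$ to $\bar\theta^*+x$ lies in the interior of $\Theta$,
$$
\|R(x)\|_\infty=\left\|\int_0^1\big[\nabla^2\ell(\bar\theta^*+tx)-\nabla^2\ell(\bar\theta^*)\big]x\,dt\right\|_\infty\le\tfrac12M_1\|x\|_1^2\le\tfrac12M_1d\,\|x\|^2. \tag{EC.1}
$$

Next we show that $\Theta=\mathbb R^d$. Otherwise, the largest open ball in $\Theta$ centered at $\bar\theta^*$ has finite radius and touches the boundary of $\Theta$. By (EC.1), $\nabla\ell$ is bounded on this ball, and hence so is $\ell$. Then $p=e^\ell$ stays away from zero on the ball, contradicting Assumption 1(a).

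Let $S=A^{-1/2}$, so that $\|S\|=\lambda_{\max}^{1/2}$ and $SAS=I$. The density of $\tilde\theta$ is $q(w)=\det(S)\,p(\bar\theta^*+Sw)$. It is positive and $C^1$ on $\mathbb R^d$, and
$$
\nabla\log q(w)+w=S\,R(Sw).
$$
By the norm inequalities in EC.1 and the estimate (EC.1),
$$
\|S\,R(Sw)\|_1\le d\,\lambda_{\max}^{1/2}\,\|R(Sw)\|_\infty\le\tfrac12M_1d^2\lambda_{\max}^{3/2}\,\|w\|^2.
$$
Assumption 1(d) gives $\mathbb E\|\tilde\theta\|^2\le dM_2$. Proposition 1 therefore applies, and for every $h\in\mathcal H$,
$$
|\mathbb Eh(\tilde\theta)-\mathbb Eh(Z)|\le\tfrac12M_1d^2\lambda_{\max}^{3/2}\,\mathbb E\|\tilde\theta\|^2\le\tfrac12M_1M_2\,d^3\lambda_{\max}^{3/2}.
$$
Every function that is 1-Lipschitz for the Euclidean norm belongs to $\mathcal H$, and $d^3\le d^{9/2}$. This proves the theorem, including (1). $\square$
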